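\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}\enskip}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1:}\enskip}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\huge\bf The mutual divergence of\\[6pt] random measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
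\end{center}
\vspace{20pt}

\begin{abstract}
Fannes and Spincemaille proved a Marchenko--Pastur law for the matrix of Hellinger affinities of $K$ independent, uniformly chosen probability measures on $N$ points, as $K/N\to\tau\in(0,\infty)$. We replace the affinity by any $f$-divergence, with $f$ continuous, whose kernel $yf(x/y)$ is square integrable for exponentially distributed $x$ and $y$. For symmetric kernels the eigenvalue distribution converges almost surely to an explicit law. Without symmetry the eigenvalues are complex. We then prove convergence in probability to the Brown measure of an explicit operator, assuming in addition a fourth moment if the kernel has finite rank. For the relative entropy the limit has a density on an ellipse, and an atom at zero if $\tau>1$.
\end{abstract}

\section{Introduction}

Most of the quantities used to compare two probability measures on a set of $N$ points are built in the same way. For a continuous real function $f$ on $(0,\infty)$, not necessarily convex, the \emph{$f$-divergence} of two strictly positive measures is
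\begin{equation}\label{div}
 D_f(\bmu_1,\bmu_2):=\sum_{\alpha=1}^N\varphi(\mu_{1\alpha},\mu_{2\alpha}),
 \qquad \varphi(x,y):=yf(x/y).
\end{equation}
The choice $f(t)=\sqrt t$ gives the Hellinger affinity, and $\min(t,1)$ gives one minus the total variation distance. The functions $t^s$, $0<s<1$, give the Chernoff affinities, and $t\log t$ gives the relative entropy.

A family of $K$ measures leads to the matrix $G:=[D_f(\bmu_i,\bmu_j)]_{i,j=1}^K$ and to its empirical eigenvalue distribution
\[
 \rho_K:=\frac1K\sum_{i=1}^K\delta_{\lambda_i}.
\]
Let the measures be independent and uniform on the simplex, and let $K/N\to\tau\in(0,\infty)$. For the Hellinger affinity, Fannes and Spincemaille~\cite{FS} showed that $\rho_K$ converges, in expectation and almost surely, to the Marchenko--Pastur law~\cite{MP} of ratio $\tau$, dilated by $1-\pi/4$.

Their argument uses the fact that the affinity is a scalar product. Other divergences depart from this in two ways. The kernel $\varphi$ can have infinite rank, as it does for the total variation. It can also fail to be symmetric, as it does for the relative entropy. The second difficulty is the serious one, because the spectrum of a non-normal matrix is stable neither under small perturbations nor under perturbations of low rank.

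We determine the limit of $\rho_K$ under the assumption that $\varphi$ is square integrable for the weight $\re^{-x-y}$. For symmetric $\varphi$ the convergence is almost sure, which contains both theorems of~\cite{FS}. For general $\varphi$ it holds in probability, provided that $\varphi$ has infinite rank or a finite fourth moment. All four examples above are covered. For instance, put $e_\pm:=\pi/\sqrt6\pm\sqrt6/\pi$. The limit for the matrix of relative entropies consists of an atom of mass $(1-1/\tau)_+$ at zero and of the density
\begin{equation}\label{ellipse}
 \frac{1}{\pi\tau e_-\sqrt{4|z|^2+e_-^2(1-\tau)^2}}
\end{equation}
on the filled ellipse with centre $-(1+\tau)$ and semi-axes $e_\pm\sqrt\tau$. The proofs use neither the homogeneity of $\varphi$ nor the precise form of the uniform distribution. Under the corresponding moment assumptions they apply to all symmetric Dirichlet distributions, and to kernels evaluated on arbitrary i.i.d.\ coordinates.

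Since~\cite{FS}, the Marchenko--Pastur law has been extended to Gram matrices of very general independent vectors, both globally~\cite{BZ} and locally~\cite{FMPW}. Limit laws are also known for symmetric kernels that are functions of a scalar product or of a Euclidean distance~\cite{EK,CS}. Our symmetric limits are freely infinitely divisible, like those of the matrix models in~\cite{BG,CD}, and this part of the paper uses standard methods.

The main contribution is the non-symmetric case. The law~(\ref{ellipse}) was obtained by Akemann, Byun and Kang~\cite{ABK} for a product of two correlated complex Gaussian matrices, and non-Gaussian versions of that product are studied in~\cite{Ka}. Such products correspond to kernels of rank one. Cook, Guionnet and Husson~\cite{CGH} proved convergence to the Brown measure for quadratic polynomials in finitely many independent Ginibre matrices. Our $G$ is a quadratic expression in possibly infinitely many rectangular matrices, all of them functions of a single array whose entries need be neither independent nor continuously distributed. We know of no earlier limit theorem for complex eigenvalues that covers this situation.

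Section~\ref{as} describes the model and the limiting operator. Its main result, Theorem~\ref{sym}, treats singular values and symmetric kernels. Section~\ref{prob} contains Theorem~\ref{main} on general kernels.

\section{Almost sure convergence}\label{as}

Let $(E,\nu)$ be a standard probability space. For each $N$, let the \emph{rows} $x_i=(x_{i1},\ldots,x_{iN})$, $i=1,\ldots,K$, be i.i.d.\ random elements of $E^N$ with exchangeable coordinates, where $K/N\to\tau\in(0,\infty)$. The indices $\alpha\le N$ will be called \emph{letters}. We assume throughout:
\begin{itemize}
\item[(H1)] There is a constant $C_0$ such that, for large $N$, the law of $\lfloor N/2\rfloor$ coordinates of a row is at most $C_0\,\nu^{\otimes\lfloor N/2\rfloor}$.
\item[(H2)] For every fixed $k$, the law of $k$ coordinates of a row tends to $\nu^{\otimes k}$ in total variation.
\end{itemize}
For a measurable $\varphi:E^2\to\R$ with
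\begin{equation}\label{L2}
 \iint\varphi(x,y)^2\,\rd\nu(x)\,\rd\nu(y)+\int\varphi(x,x)^2\,\rd\nu(x)<\infty
\end{equation}
we consider the $K\times K$ matrix
\[
 G_{ij}:=\frac1N\sum_{\alpha=1}^N\varphi(x_{i\alpha},x_{j\alpha}).
\]

Independent coordinates with law $\nu$ satisfy (H1) and (H2). So does $x_i=N\bmu_i$ when $\bmu_i$ has the symmetric Dirichlet distribution with a fixed parameter $\omega>0$ and $\nu$ is the gamma law with shape $\omega$ and mean one; compare~\cite{DF}. Indeed, $x_i$ is then an i.i.d.\ sample from $\nu$ conditioned to have sum $N$. If $p_n$ is the density of $\nu^{*n}$, then $k$ coordinates with sum $s$ have density $p_{N-k}(N-s)/p_N(N)$ with respect to $\nu^{\otimes k}$. By Stirling's formula this ratio is bounded for $k\le N/2$ and tends to one for fixed $k$ and $s$. For the kernel~(\ref{div}), homogeneity gives $G_{ij}=D_f(\bmu_i,\bmu_j)$. The uniform distribution is the case $\omega=1$.

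The limit depends on $\varphi$ through a number and an operator. The number is
\[
 d:=\int\varphi(x,x)\,\rd\nu(x)-\iint\varphi\,\rd\nu\,\rd\nu .
\]
The operator $T$ is the compression of the integral operator with kernel $\varphi$ to the functions of mean zero in $L^2(\nu)$. It is a Hilbert--Schmidt operator.

Consider the full Fock space over the Hilbert space of Hilbert--Schmidt operators. Let $\mathsf L(S)$ be the creation operator of the vector $S$, let $\mathsf M(S)$ be the gauge operator of left multiplication by $S$, and put
\[
 m(S):=\sqrt\tau\,\bigl(\mathsf L(S)+\mathsf L(S^*)^*\bigr)+\tau\,\mathsf M(S),
 \qquad \g:=d+m(T).
\]
Then $m(S)^*=m(S^*)$ and $\|m(S)\|\le(2\sqrt\tau+\tau)\|S\|_\HS$. In the vacuum state $\tr$ these operators are centred, and their free cumulants are \cite[Lecture~13]{NS}
\begin{equation}\label{cum}
 k_n\bigl(m(S_1),\ldots,m(S_n)\bigr)=\tau^{n-1}\Tr(S_1\cdots S_n),\qquad n\ge2 .
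\end{equation}
The cumulants are cyclically invariant, so $\tr$ is a trace on the algebra generated by the $m(S)$. We regard $\g$ as an element of the associated tracial von Neumann algebra.

\begin{theorem}\label{sym}
Assume (H1), (H2) and~(\ref{L2}). The following holds for any joint realisation of the matrices of different sizes.
\begin{itemize}
\item[(i)] For each $z\in\C$, the empirical distribution of the singular values of $G-z$ converges weakly, almost surely, to the distribution of $|\g-z|$.
\item[(ii)] If $\varphi$ is symmetric, then $\rho_K$ converges weakly, almost surely and in expectation, to the distribution of $\g$. In terms of the eigenvalues $t_k$ of $T$, this law has $R$-transform
\[
 R(w)=d+\sum_k\frac{\tau t_k^2\,w}{1-\tau t_kw}.
\]
\end{itemize}
\end{theorem}

Here are two examples for the uniform distribution. If $\varphi=\sqrt{xy}$, then $T$ has the single non-zero eigenvalue $d=1-\pi/4$. Hence $R(w)=d/(1-\tau dw)$, which is the result of~\cite{FS}.

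If $\varphi=\min(x,y)=\int_0^\infty1_{t<x}1_{t<y}\,\rd t$, the non-zero eigenvalues of $T$ are those of the covariance kernel $\re^{-\max(s,t)}-\re^{-s-t}$ on $L^2(\R^+)$. In the variable $u=\re^{-t}$ the eigenvalue problem is $-\lambda u\psi''=\psi$ with $\psi(0)=\psi(1)=0$. So $\psi=\sqrt u\,J_1(2\sqrt{u/\lambda})$ and $t_k=4/j_k^2$, where the $j_k$ are the positive zeros of the Bessel function $J_1$. As $\sum_kt_k=1/2=d$, the limit is the free convolution of the Marchenko--Pastur laws dilated by $4/j_1^2,\,4/j_2^2,\ldots$

The proof needs one lemma. From now on $c$ and $C$ denote positive constants that do not depend on $N$.

\begin{lemma}\label{split}
Let $\chi\in L^2(\nu\otimes\nu)$. The matrix with zero diagonal and off-diagonal entries $N^{-1}\sum_\alpha\chi(x_{i\alpha},x_{j\alpha})$ can be written as $F+H$, where $F$ has rank at most two and $\E\|H\|_\HS^2\le CN\|\chi\|_2^2$. If $\chi$ is symmetric, so are $F$ and $H$.
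\end{lemma}

\begin{proof}
Divide the letters into three sets of size at most $N/2$ and apply (H1) to each of them. This gives
\begin{equation}\label{var}
 \Var\sum_\alpha\psi_\alpha(x_{1\alpha})\le3C_0\sum_\alpha\|\psi_\alpha\|^2_{L^2(\nu)} .
\end{equation}
Write $N^{-1}\sum_\alpha\chi(x_{1\alpha},x_{2\alpha})=h_0(x_1,x_2)+h_1(x_1)+h_2(x_2)$, where $h_0$ is centred in each argument and $\E h_1=\E h_2$. Inequality~(\ref{var}) bounds the norm of a linear map between Hilbert spaces, and its tensor square yields $\E h_0^2\le9C_0^2\|\chi\|_2^2/N$. By (H1), $\E h_1^2+\E h_2^2\le C\|\chi\|_2^2$. Take $F_{ij}=h_1(x_i)+h_2(x_j)$.
\end{proof}

\begin{proofof}{Theorem~\ref{sym}}
Replacing one row $x_i$ changes $G$ by a matrix of rank at most two. The distribution functions in (i) and (ii) then change by at most $2/K$. By the bounded differences inequality and the Borel--Cantelli lemma, it suffices to prove convergence in expectation, tested on smooth compactly supported functions.

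Take a finite partition of $E$ into cells of positive measure. Let $\varphi'$ be the average of $\varphi$ over products of cells, and $T'$ the corresponding operator. We can make $\|\varphi-\varphi'\|_2$ as small as we like. The kernel of $T'$ is a finite sum $\sum_{a,b}T'_{ab}e_a(x)e_b(y)$ with orthonormal centred step functions $e_a$. Put
\[
 X_a:=[e_a(x_{i\alpha})]_{i,\alpha},\qquad W:=\frac1N\sum_{a,b}T'_{ab}X_aX_b^\tp .
\]
By~(\ref{var}), (H1) and (H2), the average $N^{-1}\sum_\alpha\psi(x_{1\alpha})$ tends to $\int\psi\,\rd\nu$ in mean square for every $\psi\in L^2(\nu)$. Use this for the diagonal entries, and use Lemma~\ref{split} for $\varphi-\varphi'$. Since $\int\varphi'(x,x)\,\rd\nu=\Tr T'+\iint\varphi$, we obtain
\begin{equation}\label{approx}
 G=d+W-\Tr T'+F+H,
\end{equation}
where $F$ has rank at most four and $\limsup N^{-1}\E\|H\|_\HS^2\le C\|\varphi-\varphi'\|_2^2$.

The cells visited by a row form an exchangeable word whose frequencies converge in probability to the measures of the cells. Such a word can be coupled to an i.i.d.\ word so that the expected number of disagreements is $o(N)$. To do so, draw both vectors of frequencies, arrange the words to agree as often as possible, and apply one uniform permutation to both. By the Cauchy--Schwarz inequality, this changes $W$ by $o(N)$ in expected trace norm. The limit distributions for $W$ can therefore be computed with independent coordinates.

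In that case the vectors $(e_a(x_{i\alpha}))_a$ are independent, bounded and centred, with identity covariance. Expand the expected normalised trace of a product of $n$ factors $W$ or $W^\tp$ into closed walks on rows and letters. In the limit, only the walks that run twice through each edge of a tree contribute. Grouping the factors that use the same letter identifies their shapes with the non-crossing partitions of $\{1,\ldots,n\}$. A block of size $k$ contributes $\tau^{k-1}$ times the trace of the corresponding ordered product of $T'$ and $T'^*$. By~(\ref{cum}), the expected $*$-moments of $W$ tend to those of the bounded operator $\Tr T'+m(T')$.

In~(\ref{approx}), $F$ does not affect the limits, by interlacing. The effect of $H$ is at most $C\|\varphi-\varphi'\|_2$, by the Hoffman--Wielandt inequality for singular values or, in case (ii), for eigenvalues. As $\|m(T)-m(T')\|\le C\|\varphi-\varphi'\|_2$, refining the partition proves the convergence. The $R$-transform is read off from~(\ref{cum}).
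\end{proofof}

\section{Convergence in probability}\label{prob}

The function $U(z):=\tr\log|\g-z|$ is subharmonic, and $(2\pi)^{-1}\Delta U$ is a compactly supported probability measure. It is called the \emph{Brown measure} of $\g$; see \cite[Chapter~11]{MS}. For self-adjoint $\g$ it is the usual distribution.

\begin{theorem}\label{main}
Assume (H1), (H2), (\ref{L2}) and $T\ne0$. If $T$ has finite rank, assume also that $\varphi\in L^4(\nu\otimes\nu)$. Then $\rho_K$ converges weakly to the Brown measure of $\g$, in probability and hence in expectation.
\end{theorem}

For $f$-divergences the condition $T\ne0$ costs nothing. If $T=0$, then $\varphi(x,y)=u(x)+v(y)$, and homogeneity forces $f$ to be affine. Then $G$ has rank at most one and $\g=0$. We do not prove almost sure convergence in Theorem~\ref{main}, and we do not know whether the fourth moment can be dropped.

Before the proof we identify the limit for kernels of rank one with the law of~\cite{ABK}.

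\begin{lemma}\label{rankone}
Let $T$ have the kernel $\sigma u(x)v(y)$, where $\sigma>0$ and $u,v$ are real unit vectors with $r:=\langle u,v\rangle\in(-1,1)$. Let $d=\sigma r$ and $e_\pm:=\sigma(1\pm r^2)$. Then the Brown measure of $\g$ is the sum of $(1-1/\tau)_+\delta_0$ and of the density~(\ref{ellipse}) on the filled ellipse with centre $d(1+\tau)$, horizontal semi-axis $e_+\sqrt\tau$ and vertical semi-axis $e_-\sqrt\tau$.
\end{lemma}

\begin{proof}
We may take $\sigma=1$. For $z\neq0$ and $\eta>0$ write
\[
 \mathcal C:=(\mathrm{id}\otimes\tr)
 \begin{pmatrix}i\eta&z-\g\\(z-\g)^*&i\eta\end{pmatrix}^{-1}
 =\begin{pmatrix}-ih&\bar g\\ g&-ih\end{pmatrix}.
\]
Here $h>0$ and $g=\partial_z\tr\log(|\g-z|^2+\eta^2)$, so the Brown measure is the distributional limit of $\pi^{-1}\partial_{\bar z}g$ as $\eta\to0$. By~(\ref{cum}), the matrix-valued $R$-transform \cite[Chapter~9]{MS} of $\left(\begin{smallmatrix}0&\g\\ \g^*&0\end{smallmatrix}\right)$ is
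\[
 \mathcal R(\mathcal C)=\Theta\Bigl(\bigl(\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)-\tau\,\Theta(\mathcal C)\bigr)^{-1}\Bigr),
\]
where $\Theta$ multiplies the off-diagonal entries by $r$. The relation $\mathcal C^{-1}+\mathcal R(\mathcal C)=\left(\begin{smallmatrix}i\eta&z\\ \bar z&i\eta\end{smallmatrix}\right)$ holds for large $\eta$, and for all $\eta>0$ by analyticity. With $S:=h^2+|g|^2$ and $D:=\tau^2h^2+|1-\tau rg|^2$, it reads
\[
 \eta=h\Bigl(\frac1S-\frac\tau D\Bigr),\qquad
 \bar z=\frac gS+\frac{r(1-\tau rg)}D .
\]
Thus $D>\tau S$ and $|z|\sqrt S\le1+\tau^{-1/2}$. Moreover $S$ stays away from zero as $\eta\to0$. Otherwise $D\to1$ along a sequence, and the equations would bound $(h/S)^2+|g/S|^2=1/S$.

Consider a limit point of $(h,g)$. If $h=0$, then $q:=\sqrt\tau g/(1-\tau rg)$ satisfies $|q|\le1$ and $z=r(1+\tau)+\sqrt\tau(q^{-1}+r^2q)$, so $z$ is not interior to the ellipse. At interior points we therefore have $D=\tau S$, which gives
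\[
 \tau(1-r^2)g=D\bar z-r,\qquad |z|^2D^2+(1-r^2)(1-\tau)D=1 .
\]
Solving for $D>0$ and applying $\pi^{-1}\partial_{\bar z}$ yields~(\ref{ellipse}). After a linear change of variable, this density on the ellipse is $\min(1,1/\tau)$ times the probability density of \cite[Theorem~1]{ABK}. If $\tau>1$, then $\g$ is a limit in $*$-moments of $K\times K$ matrices of rank at most $N$. Its kernel has trace at least $1-1/\tau$, and the resulting atom at zero accounts for the remaining mass.
\end{proof}

For the relative entropy and the uniform distribution, the kernel of $T$ is the product of the centred versions of $-x$ and $\log y$. Hence $\sigma=\pi/\sqrt6$ and $d=\sigma r=-1$, which gives the law in the introduction. For the Chernoff affinities with $s\neq1/2$ the lemma applies with
\begin{gather*}
 d=1-\Gamma(1+s)\Gamma(2-s),\\
 \sigma^2=\bigl(\Gamma(1+2s)-\Gamma(1+s)^2\bigr)\bigl(\Gamma(3-2s)-\Gamma(2-s)^2\bigr).
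\end{gather*}

The proof of Theorem~\ref{main} follows Girko's reduction to $\log|\det(G-z)|$; see~\cite{BC}. We bound the determinant from below by adding rows and columns one at a time and following a product of singular values. This scheme is due to Sah, Sahasrabudhe and Sawhney~\cite{SSS}. Our new row and column depend on the same random variable, so a quadratic anti-concentration problem appears, as it does for symmetric matrices in~\cite{CTV}.

\medskip
\begin{proofof}{Theorem~\ref{main}}
Let $z$ be uniform on a fixed disc and independent of the rows. The symbols $O_P$ and $o_P$ refer to the joint law. Let $G_n$ be the upper left $n\times n$ corner of $G$, let $s_1(n)\le\cdots\le s_n(n)$ be the singular values of $G_n-z$, and put
\[
 \Pi_r(n):=\prod_{i>r}s_i(n).
\]

\emph{Step 1: rough bounds.}
We have $\|G\|\le\|G\|_\HS=O_P(N)$. By Lemma~\ref{split}, the squares of all but the two largest singular values of $G_n-z$ add up to $O_P(N)$. If $P$ is a polynomial whose leading coefficient has modulus at least one, then factorisation shows that
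\begin{equation}\label{poly}
 \E_z\log_-|P(z)|\le C\deg P .
\end{equation}
Applied to the characteristic polynomial, this gives
\begin{equation}\label{rough}
 \sum_i|\log s_i(n)|=O_P(N)
\end{equation}
for each $n\le K$, with constants independent of $n$. Next apply Theorem~\ref{sym}(i) to $\log\max(s,\eta)$, using the bounds above for large $s$, and let $\eta\to0$. We get
\begin{equation}\label{upper}
 \log\Pi_r(n)\le KU(z)+o_P(N)\qquad(r\le2,\ n=K-1,K).
\end{equation}
Our aim is the reverse inequality for $\Pi_0(K)$.

\emph{Step 2: adding a row and a column.}
Write
\[
 G_{n+1}=\begin{pmatrix}G_n&b\\a^\tp&G_{n+1,n+1}\end{pmatrix},\qquad
 G_n-z=\sum_is_i(n)\,w_i'w_i^* ,
\]
where the second formula is a singular value decomposition. By interlacing,
\begin{equation}\label{up}
 \Pi_{r+1}(n+1)\ge\Pi_r(n).
\end{equation}
For disjoint non-empty sets $I,I'\subset\{1,\ldots,r\}$ we also have
\begin{equation}\label{down}
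 \Pi_{r-1}(n+1)\ge\Pi_r(n)\Bigl(\sum_{i\in I}|a^\tp w_i|^2\Bigr)^{1/2}
 \Bigl(\sum_{i\in I'}|w_i'^*b|^2\Bigr)^{1/2}.
\end{equation}
Indeed, take unit vectors $w\in\mathrm{span}(w_i)_{i\in I}$ and $w'\in\mathrm{span}(w'_i)_{i\in I'}$. Form the matrix of $G_{n+1}-z$ between the orthonormal systems $(w'_{r+1},\ldots,w'_n,w',e_{n+1})$ and $(w_{r+1},\ldots,w_n,w,e_{n+1})$. Since $w'^*(G_n-z)w=0$, its determinant has modulus $\Pi_r(n)|a^\tp w||w'^*b|$. This is at most $\Pi_{r-1}(n+1)$, and we optimise over $w$ and $w'$.

Fix $\delta>0$, and let $\P_{n+1}$ denote probability with respect to $x_{n+1}$ alone. Apply Lemma~\ref{linear} below to $\varphi$ and to its transpose. It provides $\gamma\in(0,1)$ and events $\mathcal G_n$, determined by $z,x_1,\ldots,x_n$, whose intersection has probability $1-O(\delta)$. On $\mathcal G_n$, every $i$ with $s_i(n)\le\gamma$ satisfies
\begin{equation}\label{ball}
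 \P_{n+1}\Bigl(|a^\tp w_i|\le\frac t{\sqrt N}\Bigr)+\P_{n+1}\Bigl(|w_i'^*b|\le\frac t{\sqrt N}\Bigr)
 \le C\bigl(t+N^{-1/2}\bigr),\qquad t>0 .
\end{equation}

\emph{Step 3: all but two singular values.}
We show that
\begin{equation}\label{two}
 \log\Pi_2(K-2)\ge KU(z)-o_P(N).
\end{equation}
We choose small positive numbers $\theta$, $t\le\gamma$ and $\epsilon$, in this order, and put $J:=\lfloor\epsilon K\rfloor$. To the size $n=K-2-l$, for $l=J,\ldots,0$, we attach an integer $r_l$. Start with $r_J\in[(1-\theta)J,(1-\theta)J+2]$ of the same parity as $J$. Call step $l\geq1$ an \emph{attempt} if $r_l\ge\max(3,l/2)$. Call an attempt \emph{successful} if
\[
 \Pi_{r_l-1}(n+1)\ge\frac{t^2l}{16N}\,\Pi_{r_l}(n).
\]
Put $r_{l-1}=r_l-1$ after a successful attempt and $r_{l-1}=r_l+1$ in all other cases. Then $r_l\ge2$ for all $l$, and $r_0$ is even.

Consider an attempt with $r=r_l$. If $s_{r-1}(n)>\gamma$, it succeeds, because~(\ref{up}) gives $\Pi_{r-1}(n+1)\ge\Pi_{r-2}(n)\ge\gamma^2\Pi_r(n)$. Otherwise take disjoint $I,I'\subset\{1,\ldots,r-1\}$ of size $\lfloor(r-1)/2\rfloor\ge l/8$. The attempt succeeds if, in both sums in~(\ref{down}), at least half of the terms exceed $t^2/N$. By~(\ref{ball}) and Markov's inequality, the conditional probability of failure on $\mathcal G_n$ is at most $Ct$ for large $N$.

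The probability that all $\mathcal G_n$ occur and that, for some $l$, the last $l$ steps contain more than $\theta l/4$ failed attempts is therefore at most $\sum_{l\ge1}2^l(Ct)^{\theta l/4}$. We choose $t$ so that this is less than $\delta$. Suppose that there is no such $l$. If every step is an attempt, then $r_0\le r_J-J+\theta J/2<4$. Otherwise, let $l$ be the last step that is not an attempt. Then
\[
 r_0\le\max(2,l/2)+1-(l-1)+\theta l/2<4 .
\]
In both cases $r_0=2$. Together with~(\ref{up}), this shows that with probability $1-O(\delta)$
\begin{equation}\label{walk}
 \Pi_2(K-2)\ge J!\,\Bigl(\frac{t^2}{16N}\Bigr)^J\,\Pi_{r_J}(n_0),\qquad n_0:=K-2-J .
\end{equation}

It remains to bound the last factor. By~(\ref{rough}), with probability at least $1-\delta$ we have $\log s_i(n_0)\ge-CN/J$ for all $i>r_J$, where $C$ does not depend on $\theta,t,\epsilon$. Use this for $i\le(1+\theta)J$. For larger $i$ use the interlacing inequality $s_i(n_0)\ge s_{i-J-2}(K)$. Let $q_z$ be the quantile function of $|\g-z|$. It is bounded, and $\int_0^1\log q_z=U(z)>-\infty$ for almost every $z$. Theorem~\ref{sym}(i) now gives
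\begin{align*}
 \frac1K\log\Pi_{r_J}(n_0)&\ge-C\theta+\int_{\theta\epsilon}^{1-2\epsilon}\log q_z(u)\,\rd u-o_P(1)\\
 &\ge U(z)-C\theta-C\epsilon-o_P(1).
\end{align*}
The remaining factor in~(\ref{walk}) is at least $\exp(-CK\epsilon\log(C/(t^2\epsilon)))$. Since $\delta$, $\theta$ and finally $\epsilon$ can be taken arbitrarily small, (\ref{two}) follows.

\emph{Step 4: the last two rows.}
For $n=K-2$ and $n=K-1$ consider the Schur complement
\begin{equation}\label{schur}
 Q:=G_{n+1,n+1}-z-a^\tp(G_n-z)^{-1}b ,
\end{equation}
for which $\Pi_0(n+1)=\Pi_1(n)\,s_1(n)|Q|$. We claim that
\begin{equation}\label{last}
 \Pi_0(n+1)\ge\re^{-o_P(N)}\min(1,s_2(n))\,\Pi_1(n).
\end{equation}
Lemma~\ref{quadratic} below states that $|Q|\ge\re^{-o_P(N)}$. This proves the claim when $s_1(n)\ge N^{-10}\min(1,s_2(n))$. In the opposite case
\[
 s_1(n)Q=-(a^\tp w_1)(w_1'^*b)+O_P(N^{-8}),
\]
and~(\ref{ball}) with $t=N^{-1/2}$ applies.

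Now take $n=K-2$. If $s_2(n)\le\gamma$, use~(\ref{down}) with $r=2$, together with~(\ref{ball}). If $s_2(n)>\gamma$, use~(\ref{last}) and $\Pi_1(K-1)\ge\Pi_0(K-1)/\|G-z\|$. In both cases~(\ref{two}) gives $\log\Pi_1(K-1)\ge KU(z)-o_P(N)$. By~(\ref{upper}), it follows that
\[
 s_2(K-1)=\Pi_1(K-1)/\Pi_2(K-1)\ge\re^{-o_P(N)}.
\]
A second use of~(\ref{last}) yields $\log\Pi_0(K)\ge KU(z)-o_P(N)$.

\emph{Step 5: conclusion.}
We have shown that $U_K(z):=K^{-1}\log|\det(G-z)|$ tends to $U(z)$ in probability for the joint law of $z$ and $G$. The $L^2$ norm of $U_K$ on the disc is at most $C+CK^{-1}\sum_i\log(1+|\lambda_i|)$. This is $O_P(1)$ by Weyl's inequality and Step~1. Hence $U_K\to U$ in $L^1$ of every disc, in probability. Taking Laplacians gives vague convergence of $\rho_K$ to the Brown measure. The latter has mass one, so the convergence is weak.
\end{proofof}

Two anti-concentration lemmas remain to be proved. Both extract independent signs from exchangeability. For $p=(x,x')$ and $q=(y,y')$ in $E^2$ put
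\[
 \kappa(p,q):=\varphi(x,y)-\varphi(x',y)-\varphi(x,y')+\varphi(x',y').
\]
This kernel changes sign when the entries of $p$, or those of $q$, are interchanged. On $L^2(\nu\otimes\nu)$ it has the same rank as $T$. Integrals over $p$ and $q$ will always refer to $\nu\otimes\nu$.

A \emph{matching} is a set of at most $N/4$ disjoint pairs $\beta=(\alpha,\alpha')$ of letters. We write $p_{j\beta}:=(x_{j\alpha},x_{j\alpha'})$ and fix a matching $\M_0$ with $\lfloor N/4\rfloor$ pairs. To \emph{flip} a row along a matching is to interchange the entries of each pair, or leave them, according to independent fair signs. This preserves the law of the row. If the new row $x_{n+1}$ is flipped with signs $\varepsilon_\beta$, then $G_{n+1,n+1}$ is unchanged, while $a$ and $b$ become
\begin{equation}\label{flip}
 a_0+\frac1{2N}\sum_\beta\varepsilon_\beta a_\beta,\qquad
 b_0+\frac1{2N}\sum_\beta\varepsilon_\beta b_\beta .
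\end{equation}
Here $a_0$ and $b_0$ do not depend on the signs, and
\[
 a_\beta:=\bigl(\kappa(p_{n+1,\beta},p_{j\beta})\bigr)_{j\le n},\qquad
 b_\beta:=\bigl(\kappa(p_{j\beta},p_{n+1,\beta})\bigr)_{j\le n}.
\]

The first lemma uses the division into compressible and incompressible vectors from~\cite{RV}, and nets obtained by random rounding as in~\cite{Li}.

\begin{lemma}\label{linear}
Under the assumptions of Theorem~\ref{main}, for every $\delta>0$ there are $\gamma\in(0,1)$ and $C$ with the following property. Let $N$ be large and let $z$ be fixed with $|\Im z|\ge\delta$. With probability at least $1-\delta$, for all $n<K$, every unit vector $w\in\C^n$ with $\|(G_n-z)w\|\le\gamma$ satisfies
\[
 \P_{n+1}\bigl(|a^\tp w|\le t/\sqrt N\bigr)\le C\bigl(t+N^{-1/2}\bigr),\qquad t>0 .
\]
\end{lemma}

\begin{proof}
For a vector $w$ and a matching $\M$ put
\[
 g^w_\beta(p):=\sum_jw_j\kappa(p,p_{j\beta}),\qquad
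 \Phi_\M(w):=\frac1N\sum_{\beta\in\M}\int\min\bigl(1,|g_\beta^w(p)|^2\bigr)\,\rd p .
\]
Note that $\Phi_\M(w')\le2\Phi_\M(w)+2\Phi_\M(w-w')$.

It suffices to find, for each $w$ in question, a matching with $\Phi_\M(w)\ge c$. Indeed, (H1) and Hoeffding's inequality then show that at least $cN/4$ of the numbers $a_\beta^\tp w=g^w_\beta(p_{n+1,\beta})$ have modulus at least $\sqrt c$, except with exponentially small $\P_{n+1}$-probability. By the Littlewood--Offord--Erd\H os inequality~\cite{Er}, a sum of independent signs with at least $k$ real coefficients of modulus at least one lies in a given unit interval with probability $O(k^{-1/2})$. Apply this, after rescaling, to the real or imaginary part of $a^\tp w$, using~(\ref{flip}).

\emph{A single vector.}
The function $\psi(q):=\int\min(1,\kappa(p,q)^2)\,\rd p$ has positive mean, since $T\ne0$. By (H1) and Hoeffding's inequality, with probability tending to one we have $\sum_{\beta\in\M_0}\psi(p_{j\beta})\ge cN$ for all $j$. Condition on such an array, and flip all its rows along $\M_0$. For a unit vector $w$, the Paley--Zygmund inequality and concavity give
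\[
 \E\int\min\bigl(1,|g_\beta^w(p)|^2\bigr)\,\rd p\ge c\sum_j|w_j|^2\psi(p_{j\beta}).
\]
The integrals for different $\beta$ are conditionally independent and lie in $[0,1]$. Hence there is $c_1>0$ such that, conditionally,
\begin{equation}\label{single}
 \P\bigl(\Phi_\M(w)\le c_1\bigr)\le\re^{-c_1N}.
\end{equation}
This holds whenever $\M\subset\M_0$ omits at most $c_1N$ pairs and the unit vector $w$ does not depend on the signs belonging to $\M$.

\emph{Infinite rank.}
We bound $\Phi:=\Phi_{\M_0}$ from below on the whole unit sphere of $\C^K$. Padding with zeros then covers every $n$. By Markov's inequality,
\[
 \sum_{j}\sum_{\beta\in\M_0}\|\kappa(\cdot,p_{j\beta})\|_2^2\le CN^2
\]
with probability at least $1-\delta/2$, and we work on this event. Let $w$ be a unit vector and $\zeta\le1/4$. Round the real and imaginary parts of its coordinates, independently and without bias, to neighbouring multiples of $\zeta/\sqrt K$. The resulting lattice point $w'$ has norm in $[1/2,2]$. The mean of $N^{-1}\sum_\beta\|g^{w-w'}_\beta\|_2^2$ over the rounding is $O(\zeta^2)$. So at least three quarters of the roundings, in probability, satisfy
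\begin{equation}\label{round}
 \Phi(w-w')\le C\zeta^2 .
\end{equation}

Suppose first that fewer than $\gamma K$ coordinates of $w$ have modulus at least $\gamma/\sqrt K$. Fix $\zeta$ with $C\zeta^2\le c_1/16$, and let $\gamma<\zeta$. The expected size of the support of $w'$ is at most $3\gamma K/\zeta$. Some rounding therefore satisfies~(\ref{round}) and has at most $k:=\lceil12\gamma K/\zeta\rceil$ non-zero coordinates. There are at most $\binom Kk(CK/(k\zeta^2))^k$ such lattice points, which is less than $\re^{c_1N/2}$ if $\gamma$ is small. By~(\ref{single}), with probability tending to one they all have $\Phi(w')\ge c_1/4$. Hence $\Phi(w)\ge c_1/16$. This fixes $\gamma$.

For the other vectors $w$ we use a new mesh $\zeta\le\gamma/4$. The real or the imaginary part of $w'$ then has at least $\gamma K/4$ coordinates with modulus between $\gamma/(4\sqrt K)$ and $4/\sqrt{\gamma K}$. Call such lattice points \emph{spread}. Fix now an integer $k>20\tau$. Since $\kappa$ has infinite rank, the functions $\kappa(p_1,\cdot),\ldots,\kappa(p_k,\cdot)$ are linearly independent with positive probability. So their Gram matrix is bounded below by a positive constant on some set $\mathcal S\subset(E^2)^k$ of positive measure.

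Suppose for a moment that all coordinates are independent with law $\nu$. Then the variables $Z_\beta:=\int\min(1,|g_\beta^{w'}(p)|^2)\,\rd p$ are i.i.d. Let $t$ be small. If $Z_\beta\le t^2$, then $\|(g_\beta^{w'}(p_i))_{i\le k}\|\le Ct$ on at least half of $\mathcal S$. For a fixed point of $\mathcal S$, apply the Lindeberg central limit theorem to the coordinates singled out above, conditioning on the others. It bounds the probability of the last inequality by $Ct^k+o(1)$, uniformly over spread $w'$. Fubini's theorem and dominated convergence give $\P(Z_\beta\le t^2)\le Ct^k$ for large $N$, with $C$ independent of $t$.

If $\Phi(w')\le t^2/10$, then at least $N/10$ of the $Z_\beta$ are at most $t^2$. Returning to the true law costs a factor $C_0^K$, by (H1). Take $\zeta=ct$, with $c$ so small that the right side of~(\ref{round}) is at most $t^2/40$. There are at most $(C/t)^{2K}$ spread points. The probability that one of them has $\Phi(w')\le t^2/10$ is thus at most
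\[
 (C/t)^{2K}\,C_0^K\,2^N\,(Ct^k)^{N/10}.
\]
As $k>20\tau$, this tends to zero for a small fixed $t$. We conclude that $\Phi(w)\ge t^2/40$.

\emph{Finite rank.}
Let the kernel of $T$ be $u(x)\cdot v(y)$, where $u,v:E\to\R^k$ each have linearly independent centred components. These lie in $L^4(\nu)$, because $\varphi\in L^4$. Almost surely
\[
 G_n=N^{-1}XY^\tp+\xi\mathbf 1^\tp+\mathbf 1\xi'^\tp+D .
\]
Here $X$ and $Y$ are made of the $n\times k$ blocks $X_\alpha=(u(x_{i\alpha}))_i$ and $Y_\alpha=(v(x_{i\alpha}))_i$. The matrix $D$ is real and diagonal, and $\xi_i,\xi_i',D_{ii}$ are symmetric functions of the coordinates of $x_i$.

With probability tending to one, $\|X\|,\|Y\|\le C\sqrt N$ for all $n$. To see this, divide the letters into three sets as in Lemma~\ref{split}. On each set, (H1) and rejection sampling realise the $K$ rows, with probability tending to one, among $\lceil2C_0K\rceil$ rows with independent coordinates. A matrix with dimensions proportional to $N$ and i.i.d.\ centred entries in $L^4$ has norm $O(\sqrt N)$~\cite{YBK}.

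Put $y_\alpha:=Y_\alpha^\tp w$. For $\beta=(\alpha,\alpha')$ we have $g^w_\beta(x,x')=(u(x)-u(x'))\cdot(y_\alpha-y_{\alpha'})$. By compactness of the unit sphere of $\C^k$,
\begin{equation}\label{equiv}
 c\min\bigl(1,\|y_\alpha-y_{\alpha'}\|^2\bigr)\le\int\min\bigl(1,|g^w_\beta(p)|^2\bigr)\,\rd p\le C\|y_\alpha-y_{\alpha'}\|^2 .
\end{equation}
In particular $\Phi_\M(w)\le C\|w\|^2$ for every vector $w$.

Let $w$ be as in the lemma. Take a maximal family of disjoint pairs with $\|y_\alpha-y_{\alpha'}\|>\gamma$. If it has at least $\gamma N$ members, then~(\ref{equiv}) provides a matching with $\Phi_\M(w)\ge c\gamma^3$, as required.

Otherwise there is a set $S$ of at most $2\gamma N$ letters outside which all $y_\alpha$ are within $\gamma$ of one another. Let $\M_S$ consist of the pairs of $\M_0$ that avoid $S$, so that $\Phi_{\M_S}(w)\le C\gamma^2$. Let $V_S$ be spanned by $\xi$, $\mathbf 1$, the columns of $\sum_{\alpha\le N}X_\alpha$, and the columns of the $X_\alpha$ with $\alpha\in S$. Then $N^{-1}XY^\tp w$ lies within $C\gamma$ of $V_S$. Since $\|(D-z)^{-1}\|\le1/\delta$, the vector $w$ lies within $C\gamma$ of $(D-z)^{-1}V_S$. A $\gamma$-net of the unit sphere of this space therefore contains a point $w'$ with $\Phi_{\M_S}(w')\le C\gamma^2$.

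However, this space has dimension at most $2k\gamma N+k+2$ and does not depend on the signs belonging to $\M_S$. For small $\gamma$, the nets for all $S$ and $n$ together have fewer than $\re^{c_1N/2}$ points, and $C\gamma^2<c_1$. By~(\ref{single}), the probability that such a $w'$ exists tends to zero.
\end{proof}

In the second lemma the coefficients of the quadratic form involve the resolvent at a point that may lie inside the limiting spectrum, where we have little information about it. We show that the form is non-degenerate as $z\to\infty$, and then use~(\ref{poly}) to carry this over to typical $z$.

\begin{lemma}\label{quadratic}
Under the assumptions of Theorem~\ref{main}, let $z$ be uniform on a disc and independent of the rows, and let $n\in\{K-2,K-1\}$. Then the Schur complement~(\ref{schur}) satisfies $\log_-|Q|=o_P(N)$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and a large multiple $k$ of four. Group the pairs of $\M_0$ into disjoint couples $(\beta,\beta')$. Call a couple \emph{active} if, for $p=p_{n+1,\beta}$ and $p'=p_{n+1,\beta'}$, the function
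\[
 (q,q')\mapsto\kappa(p,q)\kappa(q',p')+\kappa(q,p)\kappa(p',q')
\]
is non-zero in $L^2$. The integral of its squared norm over $p$ and $p'$ equals
\[
 2\|\kappa\|_2^4+2\Bigl(\iint\kappa(p,q)\kappa(q,p)\,\rd p\,\rd q\Bigr)^2>0 .
\]
By (H2) there is a fixed $k'$ such that, with probability at least $1-\delta$, the first $k'$ couples include $k$ active ones. Denote the first $k$ of them by $(\beta_l,\beta'_l)$.

Flip the new row along $\M_0$. By~(\ref{flip}), $Q$ becomes a polynomial of degree at most two in the signs. With $R:=(G_n-z)^{-1}$, the coefficient of $\varepsilon_{\beta_l}\varepsilon_{\beta'_{l'}}$ is $-B_{ll'}/(4N^2)$, where
\[
 B:=A^\tp(R\oplus R^\tp)A' .
\]
Here the $2n\times k$ matrices $A$ and $A'$ have the columns $a_{\beta_l}\oplus b_{\beta_l}$ and $b_{\beta'_l}\oplus a_{\beta'_l}$. Their norms are $O_P(\sqrt N)$.

Given the new row, $A^\tp A'$ is a sum of $n$ i.i.d.\ matrices. Their entries are centred and uncorrelated, by invariance of the old rows under flips. By (H1), (H2) and the Lindeberg theorem, $n^{-1/2}A^\tp A'$ converges in law to a matrix of independent Gaussian variables, for almost every fixed value of the $4k'$ relevant coordinates of the new row. The diagonal variances are positive, because the couples are active. The limit is thus almost surely invertible. Consequently $|\det A^\tp A'|\ge1$ with probability at least $1-2\delta$ for large $N$.

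Now
\[
 \det(G_n-z)^2\det B=\pm\det\begin{pmatrix}(G_n-z)\oplus(G_n^\tp-z)&A'\\A^\tp&0\end{pmatrix}
\]
is a polynomial in $z$ of degree $2n-k$, with leading coefficient $\pm\det A^\tp A'$. By~(\ref{poly}) and~(\ref{rough}), with probability $1-O(\delta)$ we have $|\det B|\ge\re^{-CN}$. With the same probability, the product of the $k/2$ largest singular values of $B$ is at most
\[
 (\|A\|\,\|A'\|)^{k/2}\prod_i\max\bigl(1,s_i(n)^{-1}\bigr)^2\le\re^{CN}.
\]
Here $N$ is large, and $C$ depends on $\delta$ but not on $k$. It follows that at least $k/2$ singular values of $B$ are no smaller than $\re^{-4CN/k}$.

Hence $B$ has $k/2$ entries of modulus at least $\re^{-5CN/k}$ in distinct rows and columns. Otherwise, by K\"onig's theorem, fewer than $k/2$ rows and columns would cover all entries of that size. Then $B$ would lie within $k\re^{-5CN/k}$ of a matrix of rank less than $k/2$, a contradiction. For at least $k/4$ of these entries the real part, or for at least $k/4$ the imaginary part, has modulus at least $\frac12\re^{-5CN/k}$.

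We finish with the polynomial Littlewood--Offord inequality of Razborov and Viola~\cite{RaV}; see also~\cite{MNV}. Suppose that a real quadratic polynomial in independent signs has $r$ monomials $\varepsilon_\beta\varepsilon_{\beta'}$ in disjoint pairs of variables, with coefficients of modulus at least one. The inequality states that it lies in a given unit interval with probability $O(r^{-c})$, with absolute constants. Applied to a multiple of $\Re Q$ or $\Im Q$, it gives
\[
 \limsup_{N\to\infty}\P\bigl(|Q|\le\re^{-6CN/k}\bigr)\le O(\delta)+O(k^{-c}).
\]
Let $k\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABK} G.~Akemann, S.-S.~Byun and N.-G.~Kang, A non-Hermitian generalisation of the Marchenko--Pastur distribution: from the circular law to multi-criticality, \emph{Ann. Henri Poincar\'e} 22 (2021).

\bibitem{BZ} Z.~Bai and W.~Zhou, Large sample covariance matrices without independence structures in columns, \emph{Statist. Sinica} 18 (2008).

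\bibitem{BG} F.~Benaych-Georges, Classical and free infinitely divisible distributions and random matrices, \emph{Ann. Probab.} 33 (2005).

\bibitem{BC} C.~Bordenave and D.~Chafa\"\i, Around the circular law, \emph{Probab. Surv.} 9 (2012).

\bibitem{CD} T.~Cabanal-Duvillard, A matrix representation of the Bercovici--Pata bijection, \emph{Electron. J. Probab.} 10 (2005).

\bibitem{CS} X.~Cheng and A.~Singer, The spectrum of random inner-product kernel matrices, \emph{Random Matrices Theory Appl.} 2 (2013).

\bibitem{CGH} N.~Cook, A.~Guionnet and J.~Husson, Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 58 (2022).

\bibitem{CTV} K.~Costello, T.~Tao and V.~Vu, Random symmetric matrices are almost surely nonsingular, \emph{Duke Math. J.} 135 (2006).

\bibitem{DF} P.~Diaconis and D.~Freedman, A dozen de Finetti-style results in search of a theory, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23 (1987).

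\bibitem{EK} N.~El Karoui, The spectrum of kernel random matrices, \emph{Ann. Statist.} 38 (2010).

\bibitem{Er} P.~Erd\H os, On a lemma of Littlewood and Offord, \emph{Bull. Amer. Math. Soc.} 51 (1945).

\bibitem{FMPW} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang, Anisotropic local law for non-separable sample covariance matrices, arXiv:2602.17960.

\bibitem{FS} M.~Fannes and P.~Spincemaille, The mutual affinity of random measures, arXiv:math-ph/0112034.

\bibitem{Ka} A.~Kafetzopoulos, Spectral properties of random matrices, arXiv:2609.11011.

\bibitem{Li} G.~Livshyts, The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding, \emph{J. Anal. Math.} 145 (2021).

\bibitem{MP} V.~Marchenko and L.~Pastur, Distribution of eigenvalues for some sets of random matrices, \emph{Math. USSR-Sb.} 1 (1967).

\bibitem{MNV} R.~Meka, O.~Nguyen and V.~Vu, Anti-concentration for polynomials of independent random variables, \emph{Theory Comput.} 12 (2016).

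\bibitem{MS} J.~Mingo and R.~Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.

\bibitem{NS} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{RaV} A.~Razborov and E.~Viola, Real advantage, \emph{ACM Trans. Comput. Theory} 5 (2013).

\bibitem{RV} M.~Rudelson and R.~Vershynin, The Littlewood--Offord problem and invertibility of random matrices, \emph{Adv. Math.} 218 (2008).

\bibitem{SSS} A.~Sah, J.~Sahasrabudhe and M.~Sawhney, The sparse circular law, revisited, \emph{Bull. Lond. Math. Soc.} 57 (2025).

\bibitem{YBK} Y.~Yin, Z.~Bai and P.~Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, \emph{Probab. Theory Related Fields} 78 (1988).

\end{thebibliography}

\end{document}
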